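\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs,enumitem,subcaption,tikz}
\usetikzlibrary{arrows}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{A shorter proof of an impossibility theorem \\ for paired comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When four or more objects are ranked from possibly incomplete paired comparisons, a theorem of Csat\'o says that no scoring procedure is both self-consistent and independent of irrelevant matches. We give a shorter proof. Four objects beat each other in a cycle, one result is reversed, and self-consistency is applied in the resulting ranking problem only. Since no draws are used, the impossibility also holds if every comparison ends in a complete win. For four objects without multiple comparisons, the two axioms become compatible once the four-cycle is excluded as a comparison graph.

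\medskip
\noindent \textbf{\emph{JEL} classification number}: C44, D71

\noindent \textbf{\emph{MSC} class}: 91B14
\end{abstract}

\section{Introduction}

In many tournaments and preference aggregation problems, the objects to be ranked have not met the same opponents. Two demands may then be made. Independence of irrelevant matches \citep{Rubinstein1980, NitzanRubinstein1981, GonzalezDiaz2014} asks that the order of two objects be decided by their own comparisons. Self-consistency \citep{ChebotarevShamis1997} asks that both better results and stronger opponents be rewarded. \citet[Theorem~3.1]{Csato2019a} proved that these demands are incompatible, which requires at least four objects.

This paper shortens the proof. The original argument, the only one known to us, takes a four-cycle with three draws and one win. Three applications of self-consistency and an inner argument by contradiction determine the order of two objects. The reasoning is then repeated in the mirror image of the ranking problem, and the two conclusions conflict with independence. We start instead from a cycle of four wins and let the scoring procedure determine which result is to be reversed. The inequality that had to be assumed and refuted is then available from the outset, so the inner contradiction and the mirror image both disappear, as do the draws.

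Two ingredients are taken from \citet{Csato2019a}: the four-cycle as comparison graph, and the plan of comparing its two pairs of opposite objects before a pair of neighbours. The observation that no ranking can follow a cycle of wins goes back to \citet{Condorcet1785}; \citet{DAntoni2024} bases a proof of Arrow's theorem on it. Self-consistency is also known to conflict with order preservation \citep{Csato2019b} and with invariance to aggregation \citep{Csato2019c}, and both proofs rely on four-cycles with draws. An earlier impossibility of a similar kind, with different axioms, is due to \citet{AltmanTennenholtz2008}. None of these results is used below.

Section~\ref{Sec2} fixes the notation. Section~\ref{Sec3} contains the axioms and the complete proof. Section~\ref{Sec4}, which the proof does not need, examines restricted domains, and Section~\ref{Sec5} compares the two arguments.

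\section{Preliminaries} \label{Sec2}

We work in the model of \citet{Csato2019a}. A \emph{ranking problem} $(N,R,M)$ consists of a set of objects $N = \{ X_1, \dots, X_n \}$, a symmetric \emph{matches matrix} $M = [m_{ij}]$ of nonnegative integers with zero diagonal, and a real skew-symmetric \emph{results matrix} $R = [r_{ij}]$ with $|r_{ij}| \leq m_{ij}$. Objects $X_i$ and $X_j$ are compared $m_{ij}$ times, and $r_{ij}$ is the net result of $X_i$. We write $X_i \to X_j$, and say that $X_i$ \emph{beats} $X_j$, if $r_{ij} = m_{ij} = 1$.

The \emph{opponent set} of $X_i$ is $O_i = \{ X_k : m_{ik} > 0 \}$, and the \emph{comparison graph} joins every object to its opponents. Let $d_i = \sum_k m_{ik}$. A ranking problem is
\begin{itemize}
\item \emph{balanced} if all $d_i$ are equal;
\item \emph{unweighted} if every $m_{ij}$ is $0$ or $1$;
\item \emph{decisive} if $|r_{ij}| = m_{ij}$ for all $i,j$, so there are no draws or partial wins;
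\item \emph{connected} if its comparison graph is connected.
\end{itemize}

Let $\mathcal{R}^n$ be the set of ranking problems on $N$. A \emph{scoring procedure} is any function $f: \mathcal{R}^n \to \mathbb{R}^n$. Within a given ranking problem, $f_i$ is the rating of $X_i$, while $X_i \succeq X_j$ and $X_i \succ X_j$ stand for $f_i \geq f_j$ and $f_i > f_j$, respectively.

\section{The impossibility result} \label{Sec3}

We state the two axioms and then derive the contradiction directly from them.

\subsection{Independence of irrelevant matches}

\begin{axiom} \label{AxIIM}
\emph{Independence of irrelevant matches} ($IIM$):
Let $X_i, X_j, X_k, X_\ell$ be four distinct objects. If two ranking problems differ only in the comparisons between $X_k$ and $X_\ell$, and $X_i \succeq X_j$ holds in one of them, then it holds in the other.\footnote{~\citet{Csato2019a} describes the change through the entry $t_{k\ell}$ of $T = (R+M)/2$, and lets $t_{\ell k}$ change with it in the original proof. Theorem~\ref{Theo} also holds if only one entry may change at a time: to reverse a win, delete it and then insert the opposite win.}
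\end{axiom}

The axiom is vacuous for $n \leq 3$.

\subsection{Self-consistency}

\begin{definition} \label{DefFav}
\emph{Favourable bijection}:
Consider an unweighted ranking problem and ratings $f_1, \dots, f_n$. A bijection $g: O_i \to O_j$ is \emph{favourable} to $X_i$ if
\[
r_{ik} \geq r_{j\ell} \quad \text{and} \quad f_k \geq f_\ell \qquad \text{whenever } g(X_k) = X_\ell.
\]
It is \emph{strictly favourable} if, in addition, at least one of these inequalities is strict.
\end{definition}

\begin{axiom} \label{AxSC}
\emph{Self-consistency} ($SC$):
Let $X_i$ and $X_j$ be distinct objects of a ranking problem whose matrices $R$ and $M$ are the sums of those of $m = \max_{k,\ell} m_{k\ell}$ unweighted problems. Suppose that every summand has a bijection from the opponents of $X_i$ to those of $X_j$ that is favourable to $X_i$, under the ratings of the whole problem. Then $X_i \succeq X_j$. If one of the bijections is strictly favourable, then $X_i \succ X_j$.
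\end{axiom}

All our ranking problems are unweighted, so there is a single summand. The proof needs only two special cases of the axiom. We have $X_i \succ X_j$ if
\begin{enumerate}[label=(S\arabic*), leftmargin=3em]
\item \label{S1}
$X_i$ has \emph{better results against the same opponents}, that is, it does at least as well as $X_j$ against each and better against one (here $g$ is the identity); or
\item \label{S2}
$X_i$ has \emph{the same results against stronger opponents} (here $g$ pairs equal results, and $X_k \succ g(X_k)$ for all $X_k \in O_i \neq \emptyset$).
\end{enumerate}

\subsection{The incompatibility of the two axioms}

\begin{figure}[htbp]
\centering
\caption{The ranking problems of Example~\ref{Examp}}
\label{Fig}
\begin{subfigure}{.45\textwidth}
\centering
\caption{The cycle}
\begin{tikzpicture}[>=triangle 45, every node/.style={draw,rectangle}]
  \node (n1) at (135:2) {$X_1$};
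  \node (n2) at (45:2)  {$X_2$};
  \node (n3) at (315:2) {$X_3$};
  \node (n4) at (225:2) {$X_4$};
  \foreach \a/\b in {n1/n2,n2/n3,n3/n4,n4/n1} \draw[->] (\a) -- (\b);
\end{tikzpicture}
\end{subfigure}
\begin{subfigure}{.45\textwidth}
\centering
\caption{One result reversed}
\begin{tikzpicture}[>=triangle 45, every node/.style={draw,rectangle}]
  \node (n1) at (135:2) {$X_1$};
  \node (n2) at (45:2)  {$X_2$};
  \node (n3) at (315:2) {$X_3$};
  \node (n4) at (225:2) {$X_4$};
  \foreach \a/\b in {n1/n2,n2/n3,n3/n4,n1/n4} \draw[->] (\a) -- (\b);
\end{tikzpicture}
\end{subfigure}
\end{figure}

\begin{example} \label{Examp}
In Figure~\ref{Fig}(a), four objects beat each other in a cycle: $X_1 \to X_2 \to X_3 \to X_4 \to X_1$. In Figure~\ref{Fig}(b), the last result is replaced by $X_1 \to X_4$. Any further objects have no comparisons.
\end{example}

\begin{theorem}[\citealp{Csato2019a}] \label{Theo}
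If $n \geq 4$, then no scoring procedure $f: \mathcal{R}^n \to \mathbb{R}^n$ satisfies both $IIM$ and $SC$.
\end{theorem}

\begin{proof}
Suppose that $f$ satisfies both. Apply it to a cycle of four wins, and name the objects along the cycle, as in Figure~\ref{Fig}(a), so that $X_2$ has the lowest rating of the four. Then $X_3 \succeq X_2$, and by $IIM$ this remains true in Figure~\ref{Fig}(b).

In that problem, $X_1$ has better results than $X_3$ against their opponents $X_2, X_4$, and $X_2$ has better results than $X_4$ against their opponents $X_1, X_3$. By \ref{S1},
\[
X_1 \succ X_3 \succeq X_2 \succ X_4.
\]
Hence, compared with $X_3$, object $X_2$ loses to a stronger opponent ($X_1 \succ X_2$) and beats a stronger opponent ($X_3 \succ X_4$). By \ref{S2}, $X_2 \succ X_3$, a contradiction.
\end{proof}

The names are chosen after $f$ has been evaluated and serve only to say which of the four results is reversed. Thus $f$ is not assumed to be invariant under permutations of the objects.

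\section{Which features of the example matter?} \label{Sec4}

An axiom is said to hold on a set of ranking problems if it holds whenever all the problems it mentions belong to that set.

\subsection{Draws are not needed}

\citet[Proposition~4.2]{Csato2019a} notes that the impossibility persists for balanced and unweighted problems with four objects in which each comparison is a complete win or a draw. The proof above gives it on a smaller domain.

\begin{proposition} \label{PropDec}
For every $n \geq 4$, no scoring procedure satisfies $IIM$ and $SC$ on the set of connected, unweighted and decisive ranking problems with $n$ objects. For $n=4$, the problems may also be required to be balanced.
\end{proposition}

\begin{proof}
For $n=4$, both problems of Example~\ref{Examp} have all four properties. For $n>4$, let each of the four objects beat every further object in both problems. The three bijections used for Theorem~\ref{Theo} remain strictly favourable when extended by the identity on the further objects, so the same proof applies.
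\end{proof}

\subsection{The four-cycle is needed for four objects and single comparisons}

Our example has the same comparison graph as the original one. Among unweighted problems with four objects, this cannot be avoided.

\begin{proposition} \label{PropCyc}
Some scoring procedure satisfies $IIM$ and $SC$ on the set of unweighted ranking problems with four objects whose comparison graph is not a four-cycle.
\end{proposition}

\begin{proof}
If the comparison graph consists of two disjoint edges or is a path through all four objects, then it has a unique perfect matching. In this case, put $b_i = 1$ for $X_1$ and for its partner in the matching, and $b_i = 0$ for the other two objects. For every other graph, put $b_i = 0$ for all objects. Let $s_i = \sum_k r_{ik}$ and
\[
f_i = 100 d_i + 10 b_i + s_i.
\]
As $|s_i| \leq 3$, the objects are ranked lexicographically by $(d_i, b_i, s_i)$.

Take two objects $X_i, X_j$, and call the others $X_k, X_\ell$. There are three cases, and the comparison between $X_k$ and $X_\ell$ does not affect which one occurs.

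\begin{enumerate}[label=\emph{\alph*})]
\item
$d_i \neq d_j$. The order of $X_i$ and $X_j$ is that of $d_i$ and $d_j$, in line with $IIM$. There is no bijection between $O_i$ and $O_j$, so $SC$ requires nothing.

\item
$m_{ik} = m_{jk}$ and $m_{i\ell} = m_{j\ell}$. A path through four objects has no such pair, and in two disjoint edges only partners form one. Hence $b_i = b_j$, and the order is that of $s_i$ and $s_j$, in line with $IIM$.

If a bijection is favourable to, say, $X_i$, then summing the results gives $s_i \geq s_j$, so $X_i \succeq X_j$. Suppose that $f_i = f_j$. Then $s_i = s_j$, and the ratings have the same sum over $O_i$ and $O_j$, because these sets agree up to exchanging $X_i$ and $X_j$. The bijection is therefore not strictly favourable, and $SC$ holds.

\item
Otherwise, after exchanging $k$ and $\ell$ if necessary, $m_{ik} = m_{j\ell} = 1$ and $m_{i\ell} = m_{jk} = 0$. Since the four-cycle is excluded, $m_{ij} + m_{k\ell} \leq 1$. The graph thus consists of two disjoint edges or is a path, with partners $\{ X_i, X_k \}$ and $\{ X_j, X_\ell \}$. By symmetry, let $X_1 \in \{ X_i, X_k \}$. As $d_i = d_j$ and $d_k = d_\ell$, we get $X_i \succ X_j$ and $X_k \succ X_\ell$ regardless of the comparison between $X_k$ and $X_\ell$, in line with $IIM$.

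Now $SC$ could fail only through a bijection favourable to $X_j$, which requires $X_\ell$ to be rated at least as high as some opponent of $X_i$. These opponents are $X_k$ and, if $m_{ij} = 1$, also $X_j$. But $X_k \succ X_\ell$, and $m_{ij} = 1$ gives $d_j = 2 > 1 = d_\ell$, so $X_j \succ X_\ell$. \qedhere
\end{enumerate}
\end{proof}

This procedure favours $X_1$ by name, so it is not meant for practical use.

\section{Conclusions} \label{Sec5}

\begin{table}[htbp]
\centering
\caption{The two proofs of Theorem~\ref{Theo}}
\label{Tab}
\begin{tabular}{lcc} \toprule
 & \citet{Csato2019a} & Section~\ref{Sec3} \\ \midrule
Ranking problems analysed by $SC$ & 2 (one by symmetry) & 1 \\
Applications of $SC$ & 6 (three by symmetry) & 3 \\
Applications of $IIM$ & 1 & 1 \\
Argument by contradiction & nested & single \\
Outcomes used & win, draw, loss & win, loss \\ \bottomrule
\end{tabular}
\end{table}

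For at least four objects, the conflict between independence of irrelevant matches and self-consistency follows from one reversal in a cycle of wins and one chain of inequalities. The original proof was already short, and its three-step use of self-consistency survives in ours. The saving, listed in Table~\ref{Tab}, comes from choosing a lowest rated object and invoking independence first.

The new example also shows that forbidding draws offers no escape (Proposition~\ref{PropDec}), and its comparison graph cannot be avoided among unweighted problems with four objects (Proposition~\ref{PropCyc}). We have not determined which comparison graphs on more objects allow the two axioms to hold together.

\end{document}
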